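# Minimax classification from interval fragments of functions by domain selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** A continuous random function is to be assigned to one of two equally likely groups, and the training functions are seen only on random subsets of the domain. These subsets are independent of the functions and their labels and cover the domain locally, but distant points may never be seen together. We determine the smallest error that can be guaranteed over all distributions generating the same fragments. When the fragments are intervals, this error is the value of a minimum cut problem, whatever the distributions. It is reached in the limit by choosing one window from the new function and classifying on that window alone, and a polynomial-time empirical rule achieves it asymptotically. For Gaussian groups with a common covariance the window can be fixed in advance, so no covariance completion improves on domain selection in the worst case. For general Gaussian groups and $K$ interval windows, the guaranteed advantage over guessing exceeds that of the best fixed window by a factor of order at most $(\log K)^{1/2}$, and this order is sharp. For general observation sets, randomized domain selection is optimal for all distributions exactly when the design is chordal.

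**Key words and phrases:** Chordal graph; domain selection; functional data; least favourable distribution; minimum cut; partial observation; perfect classification.

## 1 Introduction

We study how well a function can be classified when the training sample consists of fragments. With complete curves the target is the Bayes error, which in infinite dimension may be zero (Delaigle and Hall, 2012; Berrendero et al., 2018). Kraus and Stefanucci (2017) showed that regularized linear classifiers trained on fragments reach this target for Gaussian groups with a common covariance, provided that every pair of points is observed together in a positive fraction of the sample. They also proposed to select the domain on which the classifier operates, and supported this proposal by simulations and a data analysis.

For fragments that are intervals, their condition requires complete curves, because the two endpoints must be observed together. It fails when every subject is followed for a short time only. The usual response is to recover the missing dependence from a structural assumption, such as a Markov property (Delaigle and Hall, 2016) or a condition ensuring a unique extension of the covariance (Descary and Panaretos, 2019; Delaigle et al., 2021; Lin et al., 2021). Without such assumptions there are in general many extensions (Waghmare and Panaretos, 2022). It is then unclear what the best achievable error is and which classifier achieves it.

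We answer both questions in the minimax sense, taking the worst case over all distributions that generate the same fragments. Throughout, the functions are continuous and observed without noise, and the groups are equally likely. The observation sets are independent of the functions and labels and satisfy a local coverage condition. For interval fragments the answer is domain selection. An optimal classifier, in the limit, scans the new function, stops at a window, and applies the Bayes rule of that window. Its error is the value of a minimum cut problem (Theorem 1), and an empirical minimum cut attains this value asymptotically for every pair of distributions (Theorem 2).

For Gaussian groups more can be said. With a common covariance, the best fixed window is already optimal (Theorem 3), so the proposal of Kraus and Stefanucci, extended to a search over all intervals, solves the minimax problem. With different covariances it can pay to choose the window from the new function. Among $K$ intervals, this multiplies the advantage over guessing by at most a constant times $(\log K)^{1/2}$ (Theorem 4). The order is sharp, and with infinitely many windows perfect classification can be guaranteed although each window is almost uninformative.

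Finally, we find all designs under which domain selection is always optimal (Theorem 5). They are the chordal designs. Under any other design, for example arcs of closed curves or square patches of images, there are Gaussian groups for which domain selection guarantees almost nothing while the minimax error is zero.

## 2 Minimax classification by cuts

Let $\mathcal I$, the domain of the function to be classified, be a compact metric space. The groups have distributions $P=(P_0,P_1)$ on $C(\mathcal I)$. A subscript $F$, as in $x_F$, $P_{j,F}$ or $P_F$, denotes restriction to $F\subset\mathcal I$. A classifier is a measurable map $\phi:C(\mathcal I)\to[0,1]$ giving the probability of assignment to group 1. Its error and the Bayes error are

$$e(\phi,P)=\tfrac12\int\phi\,dP_0+\tfrac12\int(1-\phi)\,dP_1,\qquad L(P)=\tfrac12\|P_0\wedge P_1\|,$$

where $\|\cdot\|$ is total mass. The advantage over guessing, $1-2L(P)$, is the total variation distance.

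We have $n$ independent training functions from each group. Each is observed on its own independent copy of a random non-empty compact set $O$, independent of the functions. The distribution of $O$ is the *design*. The elements of its support, in the Hausdorff metric, are *windows*. A finite set is *visible* if it lies in a window.

**Assumption 1.** *There is a known countable dense set $D=\{t_1,t_2,\dots\}\subset\mathcal I$ such that*

(a) *$O\cap D$ is almost surely dense in $O$;*

(b) *every point of $\mathcal I$ has a neighbourhood $U$ with $\Pr(T\subset O)>0$ for all finite $T\subset U\cap D$.*

This assumption is in force throughout. In an *interval design*, $\mathcal I=[0,1]$ and $O$ is an interval. The main example is the *$\delta$-snippet design* $O=[a,a+\delta]$, with $0<\delta<1$ and $a$ uniform on $[0,1-\delta]$. It satisfies Assumption 1 with $D=\mathbb Q\cap(0,1)$.

A pair $Q$ is *compatible* with $P$, written $Q\sim P$, if $Q_W=P_W$ for all windows $W$. By Lemma 1 below, this holds exactly when $P$ and $Q$ give the training data the same distribution. Put

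$$\bar e(\phi,P)=\sup_{Q\sim P}e(\phi,Q),\qquad L^*=L^*(P)=\sup_{Q\sim P}L(Q).$$

**Proposition 1.** *The supremum defining $L^*$ is attained.*

Proofs are collected in Appendix A. By Proposition 1 there is a pair, indistinguishable from $P$ at any sample size, under which every classifier has error at least $L^*$.

We now formalize domain selection. A *selector* $w$ consists of visible sets $T_1,\dots,T_K$ and measurable weights $w_k:\mathbb R^{T_k}\to[0,1]$ with $\sum_k w_k(x_{T_k})\ge1$ for all $x$. The associated classifier picks an index $k$ with probability at most $w_k(x_{T_k})$, for instance proportionally to the weights, and applies the Bayes rule $\beta_k$ for $P_{T_k}$. Under every $Q\sim P$ its error is at most

$$\frac12\sum_k\Big\{\int w_k\beta_k\,dP_{0,T_k}+\int w_k(1-\beta_k)\,dP_{1,T_k}\Big\}=\frac12\sum_k\int w_k\,d(P_{0,T_k}\wedge P_{1,T_k})=:\operatorname{cost}(w).\tag{1}$$

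Let $L^{\rm rand}$ be the infimum of the cost over all selectors, and $L^{\rm det}$ the infimum over those with weights in $\{0,1\}$. The infimum over selectors with $K=1$ is, by martingale convergence, $L^{\rm fix}=\inf_W L(P_W)$. Thus

$$L^*\le\inf_\phi\bar e(\phi,P)\le L^{\rm rand}\le L^{\rm det}\le L^{\rm fix}.\tag{2}$$

Finite sets $T_1,\dots,T_K$ form a *chain* if those containing any given point are numbered consecutively. A *cut* on a chain is given by $a_0=1$, $a_K=0$ and measurable functions $a_k:\mathbb R^{T_k\cap T_{k+1}}\to\{0,1\}$, $0<k<K$. Its weights are

$$w_k=(a_{k-1}-a_k)_+,$$

and they sum to at least one by telescoping. The corresponding classifier moves along the chain until $a_k=0$ for the first time, and then classifies on $T_k$. The cost charges for every switch from 1 to 0, since a fragment cannot reveal whether a switch is the first.

**Theorem 1.** *Under an interval design satisfying Assumption 1, for every pair $P$,*

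$$L^*(P)=\inf_\phi\bar e(\phi,P)=\inf\{\operatorname{cost}(w):w\text{ is a cut on a chain of visible sets}\}.$$

No moment, smoothness or identifiability condition is involved. In the worst case, the rest of the new function is useful only for deciding where to look.

## 3 Empirical classifiers

Let $D_m=\{t_1,\dots,t_m\}$ and $\mathcal A_m=2^{-m}\mathbb Z\cap[-m,m]$. The map $Z_m:C(\mathcal I)\to\mathcal A_m^{D_m}$ rounds each value on $D_m$ to a nearest element of $\mathcal A_m$. We use the resolutions $m$ with $2^m|\mathcal A_m|^m\le n$, and put $\varepsilon_n=(2\log n)^{1/2}n^{-1/4}$.

Call $T\subset D_m$ *well observed* if in each group at least $n^{1/2}$ fragments cover it. Let $\hat p_{j,T}$ be the empirical distribution of the rounded values on $T$ among these fragments of group $j$. Under an interval design the maximal well observed sets are runs of neighbouring points of $D_m$, so from left to right they form a chain.

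**Algorithm 1.** Minimum cut classifier for interval designs

> For each resolution $m$:
>
> 1. List the maximal well observed sets $T_1,\dots,T_K$ from left to right. Put $S_k=T_k\cap T_{k+1}$ and $S_0=S_K=\emptyset$.
> 2. Form a network with layers $\mathcal A_m^{S_k}$, $k=0,\dots,K$. Layer 0 is the source and layer $K$ the sink.
> 3. For $z\in\mathcal A_m^{T_k}$ draw an edge from $z_{S_{k-1}}$ to $z_{S_k}$, with capacity $\min_j\hat p_{j,T_k}(z)+\varepsilon_n$ and label $\arg\max_j\hat p_{j,T_k}(z)$.
> 4. Compute a minimum cut.
>
> Keep the resolution with the smallest cut, and let $\hat L_n$ be half its capacity.
>
> Let $\hat\phi_n(x)$ be the label of the first cut edge on the path defined by $Z_m(x)$.

There are at most $n$ networks, each with at most $n$ edges, so the running time is polynomial in $n$.

For an arbitrary design we use the following *general rule*. Let $\hat{\mathcal Q}_m$ be the polytope of pairs $q$ of distributions on $\mathcal A_m^{D_m}$ such that $|q_{j,T}(z)-\hat p_{j,T}(z)|\le\varepsilon_n$ for all $j$, $z$ and well observed $T$. Minimize $\max_{q\in\hat{\mathcal Q}_m}e(\phi,q)$ over classifiers $\phi$ on $\mathcal A_m^{D_m}$ and over resolutions with non-empty polytope. Let $\hat L_n$ be the minimum and $\hat\phi_n=\phi\circ Z_m$. If no resolution is available, both procedures toss a coin and report $\hat L_n=1/2$.

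**Theorem 2.** *Let Assumption 1 hold and let $P$ be arbitrary. For the general rule under any design, and for Algorithm 1 under any interval design,*

$$\Pr\{L^*\le\bar e(\hat\phi_n,P)\le\hat L_n\}\ge1-4n^{-2},$$

*and both $\bar e(\hat\phi_n,P)$ and $\hat L_n$ converge to $L^*$ almost surely.*

Hence $L^*$ is the minimax error under every design satisfying Assumption 1. If $\mathcal I$ is itself a window, $L^*$ is the Bayes error, even when complete curves have probability zero. We make no claim about rates of convergence.

Several earlier results are close to these. Delaigle and Hall (2013) and Kraus and Stefanucci (2017) analyse discriminant rules built from estimated means and covariances. Mojirsheibani et al. (2018) obtain nonparametric consistency for finitely many observation patterns. They allow informative missingness, but classify a fragment with training fragments of the same pattern, so the identification problem does not arise. Minimax classification of discrete data from low-order marginals was studied by Eban et al. (2014) and Farnia and Tse (2016), and our general rule follows the same principle.

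The closest technical precedent is Wald and Globerson (2017). For discrete variables with tree-structured marginals, they express the largest possible probability of an event as a fractional covering problem, and for product events on a chain as a maximum flow. Our Lemma 3 applies this device to the common part of two distributions.

## 4 Domain selection for Gaussian functions

Join two distinct points of $\mathcal I$ if they form a visible set. The design is *chordal* if every finite clique of this graph is visible and the graph has no chordless cycle of length four or more. Interval designs are chordal.

Suppose first that the groups are Gaussian with means $\mu_0,\mu_1$ and common covariance kernel $\rho$. Put $\mu=\mu_1-\mu_0$ and, for finite $T$ and compact $W$,

$$\Delta_T=\sup\{|\psi^{\mathsf T}\mu_T|:\psi^{\mathsf T}\rho_T\psi\le1\},\qquad \Delta_W=\sup_{T\subset W}\Delta_T .$$

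Then $L(P_W)=1-\Phi(\Delta_W/2)$. For a non-degenerate interval, $\Delta_W$ is the signal-to-noise ratio $\|\mathscr R_W^{-1/2}\mu\|$, where $\mathscr R_W$ is the covariance operator on $L^2(W)$; see Berrendero et al. (2018). Let $\Delta^*$ be the supremum of $\Delta_W$ over all windows.

**Theorem 3.** *Let the design be chordal and satisfy Assumption 1, and let the groups be Gaussian with a common covariance. Then*

$$L^*=L^{\rm fix}=1-\Phi(\Delta^*/2),$$

*and $L^*$ is attained by a compatible Gaussian pair with means $\mu_0,\mu_1$ and a common covariance.*

Knowing that the model is Gaussian with a common covariance therefore does not lower the minimax error, and this error is zero exactly when $\Delta^*=\infty$. For two disjoint blocks of variables, the corresponding statement about Gaussian mutual information is due to Barrett (2015). Worst-case discriminant analysis over convex sets of covariances was considered by Kim et al. (2006).

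Under an interval design, linear classifiers attain the value in Theorem 3. Enumerate the pairs $(J,\alpha)$, where $J$ is a non-degenerate closed interval with endpoints in $D$ and $\alpha\in\{1,1/2,\dots\}$. Split each training sample in half. Among the first $n$ pairs, retain those for which at least $n^{1/2}$ fragments in each half of each group cover $J$. Using these fragments, fit the ridge classifier with direction $(\hat{\mathscr R}_J+\alpha)^{-1}\hat\mu$ on the first half and estimate its error on the second. Select the pair with the smallest estimate.

**Corollary 1.** *Under an interval design and the assumptions of Theorem 3, the worst-case error $\bar e$ of the selected ridge classifier converges to $L^*$ almost surely.*

The lower bound does not depend on degenerate alternatives. For Markov noise it can be approached by distributions with the same null sets as the true ones. Write $\Delta^*(\delta)$ for $\Delta^*$ under the $\delta$-snippet design.

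**Proposition 2.** *Consider the $\delta$-snippet design and Gaussian Markov processes with a common covariance. If $\delta<\delta'<1$ and $\Delta^*(\delta')<\Delta<\infty$, there is a compatible Gaussian pair $Q$ with a common covariance such that $Q_j$ is equivalent to $P_j$, $j=0,1$, and $L(Q)\ge1-\Phi(\Delta/2)$.*

We turn to groups with possibly different covariances. Perfect classification is then governed by a critical fragment length.

**Proposition 3.** *Let $P$ be any Gaussian pair on $C[0,1]$. Let $\delta_c$ be the infimum of the lengths of closed intervals on which the two distributions are mutually singular, with $\inf\emptyset=\infty$. Under the $\delta$-snippet design, $L^*=0$ if $\delta>\delta_c$. If $\delta<\delta_c$, some compatible Gaussian pair has positive Bayes error, so $L^*>0$.*

A fixed window is no longer optimal, but the gain from choosing it adaptively is limited.

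**Theorem 4.** *Consider an interval design satisfying Assumption 1 in which every window lies in one of the closed intervals $J_1,\dots,J_K\subset[0,1]$, $K\ge2$. For every Gaussian pair $P$,*

$$1-2L^*(P)\le C(\log K)^{1/2}\max_k\{1-2L(P_{J_k})\},$$

*where $C$ is a universal constant. The order $(\log K)^{1/2}$ cannot be improved.*

The bound holds for all means and covariances, however the intervals overlap. Here $L^*$ is, as always, the worst case over all compatible pairs, including non-Gaussian ones. The proof builds an approximate flow by averaging the Gaussian interpolation between the two groups over imaginary values of the interpolation parameter. Sharpness is shown in Subsection 6.2.

## 5 General observation patterns

Call a design *sequential* if, for every finite $F\subset\mathcal I$, the maximal visible subsets of $F$ can be arranged in a chain. Interval designs are sequential, and sequential designs are chordal.

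**Theorem 5.** *Let Assumption 1 hold.*

(a) *If the design is chordal, then $L^*=L^{\rm rand}$ for every $P$.*

(b) *If it is not chordal, then for every $\epsilon>0$ there is a Gaussian pair with a common covariance for which $L^*=0$ and $L^{\rm rand}>1/2-\epsilon$.*

(c) *The equality $L^*=L^{\rm det}$ holds for every $P$ if and only if the design is sequential.*

In particular, chordality is necessary in Theorem 3.

Uniformly placed arcs of a fixed length, shorter than the circle, are not chordal. If they are shorter than half the circle, suitable equally spaced points form a chordless cycle. Otherwise all pairs are visible but not all finite sets. Uniformly placed square patches of side $\delta<1$ in the unit square are not chordal either, as the points $(1/2\pm a,1/2)$ and $(1/2,1/2\pm a)$ with $\delta/2<a\le\min(\delta,1/2)$ show. For such designs it can be essential to combine windows, as the general rule of Section 3 does.

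## 6 Examples

### 6.1 Brownian noise

Let $\rho(s,t)=\min(s,t)$, and let $\mu$ be absolutely continuous with $\mu(0)=0$ and $\mu'\in L^2$. Then

$$\Delta^*(\delta)^2=\sup_{0<a\le1-\delta}\Big\{\frac{\mu(a)^2}{a}+\int_a^{a+\delta}\mu'(t)^2\,dt\Big\},$$

which is continuous in $\delta$. By Proposition 2, the minimax error remains $1-\Phi\{\Delta^*(\delta)/2\}$ even if the noise is known to be Gaussian and equivalent to Brownian motion.

### 6.2 Gaussian groups with different covariances

Fix $0<r\le1/2$. Let $(A_k,B_k)$, $k=1,\dots,K$, be independent standard bivariate normal pairs, with correlation $-r$ in group 0 and $r$ in group 1. Take $0=s_1<\dots<s_K=1/3$. Let $u_k$ be continuous, with $u_k(s_k)=1$, positive on disjoint short open intervals around the points $s_k$, and zero elsewhere. Put

$$X(t)=\sum_k k^{-1}\{A_ku_k(t)+B_ku_k(t-2/3)\},$$

and let the windows be $[s_k,s_k+2/3]$. Any interval $W$ of length $2/3$ reveals both members of at most one pair, so $1-2L(P_W)\le(2/\pi)\arcsin r\le r$.

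For $y>0$, find the last $k$ with $A_k>y$ and classify by the sign of $B_k$; if there is none, toss a coin. The variables $A_k,\dots,A_K,B_k$ are all seen in the $k$th window, so this classifier has the same error under all compatible pairs. Hence

$$1-2L^*\ge\{1-\Phi(y)^K\}\{2\Phi(ry)-1\}.\tag{3}$$

With $1-\Phi(y)=1/(2K)$, the right side is at least $c\min\{1,r(\log K)^{1/2}\}$ for a universal $c>0$. This proves the sharpness in Theorem 4.

Now take infinitely many points $s_k\uparrow1/3$ and the $2/3$-snippet design. The paths remain continuous, and (3) holds for all $K$ and $y$. Letting $K\to\infty$ and then $y\to\infty$ gives $L^*=0$, although $L^{\rm fix}\ge(1-r)/2$.

### 6.3 Unregistered curves

Consider the $\delta$-snippet design with $\delta\le1/4$. In group $j$ let $X(t)=f_j(t-S)$, where $f_j(t)=\min\{1,t_+/\delta\}^{j+1}$ and $S$ is uniform on $[0,1-\delta]$. On an interval $J$ the advantage over guessing is at most $(|J|+\delta)/(1-\delta)$.

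Under any compatible pair the curve runs from 0 to 1. Where it crosses $1/2$, it is locally linear in group 0 and strictly convex in group 1. Thus $L^*=0$. All windows can be covered by $K$ intervals of length $2\delta$ with $K$ of order $1/\delta$, so without Gaussianity the factor in Theorem 4 can be of order $K$.

## A Proofs

### A.1 Proof of Proposition 1

Let $\mathcal T$ be the family of finite $T\subset D$ with $\Pr(T\subset O)>0$. Its members are visible, because $O$ is almost surely a window, and it contains all singletons of $D$. The set of windows is compact, so every singleton of $\mathcal I$ is visible.

**Lemma 1.** (a) *A process indexed by $D$ with distribution $P_{j,T}$ on every $T\in\mathcal T$ almost surely extends to a continuous function. The distribution $Q_j$ of the extension agrees with $P_j$ on every window.*

(b) *For every finite $F\subset\mathcal I$ there is $r_F>0$ such that $S\subset F$ is visible whenever some window meets the $r_F$-balls around all points of $S$.*

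*Proof.* (a) Cover $\mathcal I$ by finitely many open neighbourhoods $U$ from Assumption 1(b). On each $U\cap D$ the process has the distribution given by $P_j$, so it is uniformly continuous there. By Lebesgue's number lemma it is uniformly continuous on $D$, and so it extends.

Since $D$ is countable, almost surely every finite subset of $O\cap D$ lies in $\mathcal T$. Assumption 1(a) then gives $Q_{j,O}=P_{j,O}$ almost surely. By continuity of paths, the class of compact sets on which $Q_j$ and $P_j$ agree is closed in the Hausdorff metric. It therefore contains all windows.

(b) Otherwise, for some invisible $S\subset F$, there are windows coming arbitrarily close to all points of $S$. A limit of such windows contains $S$. ∎

Let $p^m_j$ be the distribution of $Z_m$ under $P_j$, and let $\mathcal T_m=\{T\in\mathcal T:T\subset D_m\}$. Let $L_m$ be the maximum of $L(q)$ over pairs $q$ on $\mathcal A_m^{D_m}$ with $q_T=p^m_T$ for all $T\in\mathcal T_m$. The next lemma contains Proposition 1.

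**Lemma 2.** *We have $L_m\to L^*$, and $L(Q)=L^*$ for some $Q\sim P$.*

*Proof.* Rounding a compatible pair gives a feasible $q$ and cannot decrease the Bayes error, so $L_m\ge L^*$.

Let $(U_0^m,U_1^m)$ be a maximal coupling of a maximizing pair, so that $\Pr(U_0^m=U_1^m)=2L_m$. Set both processes to zero on $D\setminus D_m$. For $T\in\mathcal T$, the distribution of $U_j^m$ on $T$ converges weakly to $P_{j,T}$. Applied to singletons, this shows that the couplings are tight in $\mathbb R^D\times\mathbb R^D$.

Take a weak limit $(U_0,U_1)$ along a subsequence on which $L_m$ tends to its upper limit. By Lemma 1(a) it defines a pair $Q\sim P$. The diagonal is closed, so

$$2L^*\ge2L(Q)\ge\Pr(U_0=U_1)\ge2\limsup_m L_m.\qquad∎$$

### A.2 Proof of Theorem 1

Sets $T_1,\dots,T_K$ have the *running intersection property* if, for $k\ge2$, the set $T_k\cap(T_1\cup\dots\cup T_{k-1})$ lies in a single earlier set. Chains have this property.

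**Lemma 3.** *Let $T_1,\dots,T_K\subset D_m$ have the running intersection property, and let each member of $\mathcal T_m$ lie in one of them. Put $c_k=p^m_{0,T_k}\wedge p^m_{1,T_k}$. There are weights $w_k:\mathcal A_m^{T_k}\to[0,1]$ with $\sum_kw_k\ge1$ and*

$$\tfrac12\sum_k\sum_z w_k(z)c_k(z)\le L_m.$$

*If the sets form a chain, the weights can be taken to be those of a cut.*

*Proof.* Let $\nu$ have the largest mass $M$ among non-negative measures on $\mathcal A_m^{D_m}$ with $\nu_{T_k}\le c_k$ for all $k$. For each $j$, the measures $p^m_{j,T_k}-\nu_{T_k}$ are non-negative and agree on intersections. They are therefore the marginals of a non-negative measure $\sigma_j$: attach the sets one at a time, drawing the new coordinates conditionally on the overlap (Vorob'ev, 1962). The pair $q_j=\nu+\sigma_j$ is feasible in the definition of $L_m$, and $q_0\wedge q_1\ge\nu$. Hence $M\le2L_m$.

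By linear programming duality, $M$ is the minimum of $\sum_k\sum_zw_k(z)c_k(z)$ over $w_k\ge0$ with $\sum_kw_k\ge1$. Truncating the weights at one gives the first claim.

For a chain, form the network of Algorithm 1 with capacities $c_k$. The sets cover $D_m$, and each point occurs in consecutive sets. Paths from source to sink therefore correspond one-to-one to elements of $\mathcal A_m^{D_m}$. By path decomposition $M$ is the maximum flow, which equals the minimum capacity of a cut (Ford and Fulkerson, 1956). Let $a_k$ indicate the source side of a minimum cut in layer $k$. ∎

The image of $P_{0,T_k}\wedge P_{1,T_k}$ under rounding is at most $c_k$. Hence the weights $w_k\circ Z_m$ have cost at most $L_m$ in the sense of (1), whether or not the sets $T_k$ are visible.

Under an interval design all windows are intervals, so the maximal visible subsets of $D_m$ form a chain from left to right. Lemma 3 gives a cut on this chain with cost at most $L_m$. Lemma 2 and (2) complete the proof.

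### A.3 Proof of Theorem 2

Almost surely, every well observed set belongs to $\mathcal T$. Condition on the observation sets. By Hoeffding's inequality, each frequency $\hat p_{j,T}(z)$ differs from $p^m_{j,T}(z)$ by more than $\varepsilon_n$ with probability at most $2\exp(-2n^{1/2}\varepsilon_n^2)=2n^{-4}$. There are at most $2n^2$ frequencies. So the event $E_n$ that all are within $\varepsilon_n$ has probability at least $1-4n^{-2}$, and almost surely it holds for all large $n$.

On $E_n$, the rounding of every $Q\sim P$ lies in $\hat{\mathcal Q}_m$, so the general rule has $\bar e(\hat\phi_n,P)\le\hat L_n$. Algorithm 1 errs only if the path of the new function uses a cut edge with the wrong label. Under $Q\sim P$, an edge $z\in\mathcal A_m^{T_k}$ with label $j$ contributes at most $p^m_{1-j,T_k}(z)/2$ to the error. On $E_n$ this is at most half its capacity, so again $\bar e(\hat\phi_n,P)\le\hat L_n$. The lower bound is in (2).

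Fix $m$. By the strong law of large numbers, for large $n$ the well observed subsets of $D_m$ are exactly the members of $\mathcal T_m$. For the general rule, the minimax theorem shows that the value at resolution $m$ is $\max_{q\in\hat{\mathcal Q}_m}L(q)$. All limit points of these polytopes are feasible for $L_m$, so $\limsup_n\hat L_n\le L_m$. For Algorithm 1 the capacities converge to $c_k$, and Lemma 3 gives the same bound. Now let $m\to\infty$ and apply Lemma 2.

### A.4 Proofs of Theorem 3 and Corollary 1

By (2), $L^*\le L^{\rm fix}=1-\Phi(\Delta^*/2)$. If $\Delta^*=\infty$, then $L^*=0$. If $\Delta^*=0$, then $\mu=0$. In both cases $P$ itself attains $L^*$, so assume $0<\Delta^*<\infty$.

The kernel $\rho-\mu\otimes\mu/\Delta^{*2}$ is positive semidefinite on every visible set. We use the theorem of Grone et al. (1984): a symmetric matrix specified on the diagonal and on the edges of a chordal graph, and positive semidefinite on every clique, has a positive semidefinite completion. It gives a positive semidefinite matrix on $D_m$ that agrees with our kernel on the diagonal and on visible pairs. The entries are bounded in terms of the diagonal, so along a subsequence these matrices converge pointwise to a positive semidefinite kernel on $D\times D$.

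Let $\zeta$ be a centred Gaussian process with this kernel, and let $\xi$ be an independent standard normal variable. In group $j$ put

$$X=\mu_0+\zeta+(j+\xi/\Delta^*)\mu.\tag{4}$$

This process has distribution $P_{j,T}$ on each $T\in\mathcal T$. By Lemma 1(a) it defines a compatible Gaussian pair $Q$, with means $\mu_j$ and a common covariance. The function (4) is obtained from the variable $j+\xi/\Delta^*$ by a randomization that does not depend on the group. The Bayes error for that variable is $1-\Phi(\Delta^*/2)$, so $L(Q)\ge1-\Phi(\Delta^*/2)$. This proves Theorem 3.

For Corollary 1, every retained $J$ almost surely lies in a window, so its classifier has the same error under all compatible pairs. By Hoeffding's inequality and the Borel–Cantelli lemma, all estimated errors are eventually within $\varepsilon_n$ of the true ones.

Fix $\alpha$ and $J$ with $\Pr(J\subset O)>0$ and $\mu_J\ne0$. By the strong law, the error of the fitted classifier tends to $1-\Phi(d/2)$, where, with $\psi=(\mathscr R_J+\alpha)^{-1}\mu$,

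$$d=\frac{\langle\mu,\psi\rangle}{\langle\psi,\mathscr R_J\psi\rangle^{1/2}}\ge\langle\mu,(\mathscr R_J+\alpha)^{-1}\mu\rangle^{1/2}.$$

The right side increases to $\Delta_J$ as $\alpha\downarrow0$, as in Kraus and Stefanucci (2017, Proposition 3). If $\mu_J=0$, the error is $1/2$.

It remains to see that the supremum of $\Delta_J$ over intervals $J$ with endpoints in $D$ and $\Pr(J\subset O)>0$ is $\Delta^*$. Each member of $\mathcal T$ lies in such an interval, and each visible set is a limit of members of $\mathcal T$. The inequality $(\psi^{\mathsf T}\mu_T)^2\le c^2\psi^{\mathsf T}\rho_T\psi$ passes to such limits, because $\mu$ and $\rho$ are continuous.

### A.5 Proofs of Propositions 2 and 3

Given $\delta<\delta'<1$, choose overlapping closed intervals $J_1,\dots,J_K$ of length $\delta'$, ordered from left to right, such that each window lies in one of them. Let $N=(N_k)$ be distributions on $C(J_k)$ that agree on overlaps. Define $\Gamma(N)$ by drawing the function on $J_1$ and extending it to each $J_k$ from the conditional distribution given its values on $J_{k-1}\cap J_k$. This operation preserves the marginals $N_k$, commutes with translations and preserves Gaussianity. In the Gaussian case it gives the canonical completion of Waghmare and Panaretos (2022).

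If $N_k'$ is equivalent to $N_k$ for every $k$, then $\Gamma(N')$ is equivalent to $\Gamma(N)$. Indeed, its density is the product of the densities on the intervals divided by the product of the densities on the overlaps.

For Proposition 2, let $N_k$ and $N_k'$ be centred Gaussian on $J_k$ with covariances $\rho$ and $\rho-\mu\otimes\mu/\Delta^2$. The second arises from the first by multiplying the standard normal coordinate in the Cameron–Martin direction $\mu$ by $(1-\Delta_{J_k}^2/\Delta^2)^{1/2}>0$. Hence $N_k$, $N_k'$ and all their translates by multiples of $\mu$ are equivalent. By the Markov property, $\Gamma(N)$ is the distribution of the noise under $P$.

Let $\zeta$ have distribution $\Gamma(N')$. For every real $y$, the distribution of $\mu_0+\zeta+y\mu$ is equivalent to both $P_0$ and $P_1$. Formula (4), with $\Delta$ in place of $\Delta^*$, defines mixtures of these distributions, and they form the required pair.

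In Proposition 3 the case $\delta>\delta_c$ follows from (2). If $\delta<\delta_c$, take $\delta'<\delta_c$. By the Feldman–Hájek theorem, Gaussian measures are either singular or equivalent (Bogachev, 1998), so $P_{0,J_k}$ and $P_{1,J_k}$ are equivalent for every $k$. Applying $\Gamma$ in each group gives a compatible pair of equivalent Gaussian distributions.

### A.6 Proof of Theorem 4

We use Theorem 1.8 of Arbas et al. (2023). If the total variation distance $\tau$ between $N(0,I)$ and a non-degenerate $N(b,\Sigma)$ is below $1/600$, then $\max(|b|,\|\Sigma-I\|_F)\le200\tau$, where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 4.** *There is a universal $C_0\ge2$ with the following property. Let $K\ge2$, $\epsilon>0$ and $\eta=\epsilon(C_0\log K)^{1/2}\le1/64$. Let $N_0=N(\mu_0,R)$ and $N_1=N(\mu_0+\mu,R+H)$ be distributions on $\mathbb R^d$ at total variation distance at most $\epsilon/300$. Let $\lambda\sim N(0,1/\eta)$. There is a finite real signed measure $\nu$ with Fourier transform*

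$$\hat\nu(u)=\mathsf E\exp\{\mathrm iu^{\mathsf T}(\mu_0+\mathrm i\lambda\mu)-\tfrac12u^{\mathsf T}(R+\mathrm i\lambda H)u\},\tag{5}$$

*and for every measurable $f$ with $|f|\le1$,*

$$\int f\,d\nu\le(1+8\eta)e^{\eta/2}\int f_+\,d(N_0\wedge N_1)+280\eta/K.\tag{6}$$

*Proof. Step 1: construction.* The two distributions are not singular, so they have the same affine support. Choose affine coordinates $y$ on it in which $N_0=N(0,I)$ and $N_1=N\{b,I+\operatorname{diag}(\kappa)\}$. The cited theorem gives $\sum_l(b_l^2+\kappa_l^2)\le\epsilon^2$. Also $\epsilon\le\eta\le1/64$.

On the strip $|\operatorname{Re}z|\le1/(2\epsilon)$ we have $\operatorname{Re}(1+z\kappa_l)\ge1/2$. There the function

$$g(z)=\sum_l\Big\{\frac{y_l^2}2-\frac{(y_l-zb_l)^2}{2(1+z\kappa_l)}-\frac12\log(1+z\kappa_l)\Big\}$$

is analytic, with $g(0)=0$ and $e^{g(1)}=dN_1/dN_0$. Completing the square gives, for real $\lambda$,

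$$\int|e^{g(\mathrm i\lambda)}|\,dN_0=\prod_l(1+\lambda^2\kappa_l^2)^{1/4}e^{\lambda^2b_l^2/2}\le e^{\lambda^2\epsilon^2/2}.\tag{7}$$

Since $\epsilon^2<\eta$, the function $h=\mathsf E\,e^{g(\mathrm i\lambda)}$ is integrable with respect to $N_0$, and it is real by the symmetry of $\lambda$. Put $d\nu=h\,dN_0$. The Gaussian Fourier formula holds for complex means and for variances with positive real part, and it gives (5).

*Step 2: derivatives.* We have

$$g'(0)=\sum_l\{b_ly_l+\tfrac12\kappa_l(y_l^2-1)\},\qquad g''(z)=\sum_l\Big\{\frac{\kappa_l^2}{2(1+z\kappa_l)^2}-\frac{(b_l+\kappa_ly_l)^2}{(1+z\kappa_l)^3}\Big\}.$$

Put $V=\epsilon^2+\epsilon|g'(0)|+\sum_l(b_l+\kappa_ly_l)^2$. Then $|g'(0)|\le V/\epsilon$, and $|g''|\le8V$ on the strip.

Direct integration gives $\int e^{sg'(0)}dN_0\le e^{s^2\epsilon^2}$ for $|s|\le1/(2\epsilon)$. Jensen's inequality gives $\int\exp\{\sum_l\kappa_l^2y_l^2/(4\epsilon^2)\}dN_0\le2^{1/2}$. Moreover $V\le3\epsilon^2+\epsilon|g'(0)|+2\sum_l\kappa_l^2y_l^2$. By Hölder's inequality there is thus a universal $C_0\ge2$ with

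$$\int\exp\{V/(C_0\epsilon^2)\}\,dN_0\le2.\tag{8}$$

*Step 3: the set $G=\{V\le\eta/16\}$.* Fix $y\in G$ and let $\Psi(z)=g(z)+\eta z^2/2$, so that

$$h=\Big(\frac{\eta}{2\pi}\Big)^{1/2}\int_{\mathbb R}e^{\Psi(\mathrm is)}\,ds.$$

On the real segment of the strip, $\Psi$ is real and $\Psi''\ge\eta/2$. Also $|\Psi'(0)|\le\eta/(16\epsilon)$. So $\Psi$ attains its minimum over this segment at a critical point $z_0$ with $|z_0|\le1/(8\epsilon)$. The segment contains 0 and 1, and therefore

$$e^{\Psi(z_0)}\le\min\{1,e^{\eta/2}e^{g(1)}\}.$$

Because $|g''|\le\eta/2$, the function $e^{\Psi}$ decays at a Gaussian rate in the imaginary direction, uniformly over the strip. We may thus move the contour to $\operatorname{Re}z=z_0$. There,

$$\Psi(z_0+\mathrm is)=\Psi(z_0)-\eta s^2/2+r(s),\qquad|r(s)|\le4Vs^2.$$

It follows that

$$|he^{-\Psi(z_0)}-1|\le\mathsf E\,e^{4V\lambda^2}-1=(1-8V/\eta)^{-1/2}-1\le8V/\eta\le\tfrac12.$$

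Using $V\le\eta^2+(V-\eta^2)_+$, we obtain on $G$

$$0\le h\le(1+8\eta)e^{\eta/2}\min\{1,e^{g(1)}\}+8\eta^{-1}(V-\eta^2)_+.\tag{9}$$

By (8), the last term has integral at most $16C_0\epsilon^2/(\eta K)=16\eta/(K\log K)\le24\eta/K$.

*Step 4: the complement of $G$.* By (8), $N_0(G^c)\le2K^{-1/(16\eta)}$. Put $\lambda_0^2=1/(8C_0\epsilon^2)$.

Since $g'(0)$ is real, $|e^{g(\mathrm i\lambda)}|^2\le e^{8V\lambda^2}$. For $|\lambda|\le\lambda_0$, the Cauchy–Schwarz inequality and (8) then give

$$\int_{G^c}|e^{g(\mathrm i\lambda)}|\,dN_0\le2K^{-1/(32\eta)}.$$

By (7), the event $|\lambda|>\lambda_0$ contributes to $|\nu|(G^c)$ at most

$$(\mathsf E\,e^{\lambda^2\epsilon^2})^{1/2}\Pr(|\lambda|>\lambda_0)^{1/2}\le2K^{-1/(32\eta)}.$$

As $\eta\le1/64$,

$$|\nu|(G^c)\le4K^{-1/(32\eta)}\le4K^{-1}2^{-1/(64\eta)}\le256\eta/K.$$

Together with (9), this proves (6). ∎

To prove the theorem, take any $\epsilon>300\max_k\{1-2L(P_{J_k})\}$ and define $\eta$ as in Lemma 4. We show that $1-2L^*\le289\eta$, and for this we may assume $\eta\le1/289$.

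Discard intervals contained in others and order the remaining $K'\le K$ from left to right. The sets $T_k=J_k\cap D_m$ form a chain, and each member of $\mathcal T_m$ lies in one of them. By Lemma 3 there is a cut $w$ on this chain with cost at most $L_m$.

Apply Lemma 4 to each pair $P_{T_k}$, with the same $\eta$, to obtain measures $\nu_k$. By (5), each $\nu_k$ has total signed mass one, and $\nu_k$ and $\nu_{k+1}$ have the same marginal on $T_k\cap T_{k+1}$. The following sum therefore telescopes, and (6) gives

$$1=\sum_{k=1}^{K'}\int(a_{k-1}-a_k)\,d\nu_k\le2(1+8\eta)e^{\eta/2}\operatorname{cost}(w)+280\eta.$$

Hence $2L_m\ge1-289\eta$. Let $m\to\infty$, apply Lemma 2, and then let $\epsilon$ decrease to its lower bound.

### A.7 Proof of Theorem 5

The maximal cliques of a finite chordal graph can be placed on a tree so that those containing any given vertex form a subtree (Golumbic, 1980, Chapter 4). They can therefore be ordered to have the running intersection property. Part (a) and the sufficiency in (c) follow from Lemmas 2 and 3, applied to the maximal visible subsets of $D_m$.

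For the counterexamples we turn a random vector $(\xi_t)_{t\in F}$, with $F$ finite, into the function $X=\sum_t\xi_tu_t$. Here the $u_t$ are continuous, satisfy $u_t(t)=1$, and vanish outside disjoint balls of radius at most $r_F$. By Lemma 1(b), for every visible $T$ the vector $X_T$ is a one-to-one linear function of $\xi_{S(T)}$ for some visible $S(T)\subset F$.

*Part (b).* Suppose first that some clique is invisible, and let $F$ be a minimal one. In group $j$ put $\xi_t=\gamma_t-\bar\gamma+j\theta$, where $\theta>0$ and the $\gamma_t$ are independent standard normal variables with average $\bar\gamma$. All pairs in $F$ are visible. So under every compatible pair, $\sum_{t\in F}X(t)$ has variance zero and mean $j\theta|F|$.

Otherwise there is a chordless cycle $F=\{v_1,\dots,v_d\}$ with $d\ge4$. We use an extreme case of the cycle conditions of Barrett et al. (1993). With independent standard normal $A$ and $B$, put

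$$\xi_{v_l}=A\cos(l\pi/d)+B\sin(l\pi/d)+j\theta1_{\{l=2\}}.$$

Under a compatible pair, the centred variables $X(v_l)$ of either group are unit vectors in $L^2$. Successive vectors make the angle $\pi/d$, and the first and last make the angle $(d-1)\pi/d$. The triangle inequality for angles forces the angle between the first and third to be $2\pi/d$. Hence $X(v_1)-2\cos(\pi/d)X(v_2)+X(v_3)$ has variance zero and mean $-2j\theta\cos(\pi/d)$.

In both cases $L^*=0$. In both cases, too, $\xi_S$ has a non-singular covariance for every visible $S\subset F$, so its likelihood ratio $f_S$ tends to one as $\theta\to0$. Every selector satisfies

$$\operatorname{cost}(w)=\tfrac12\sum_k\mathsf E_{P_0}\{w_k\min(1,f_{S(T_k)})\}\ge\tfrac12\mathsf E_{P_0}\min(1,\min_Sf_S).$$

The last minimum is over finitely many sets, so the bound tends to $1/2$.

*Necessity in (c).* By (b) we may assume that the design is chordal but not sequential. Some finite $F$ then induces a chordal graph that is not an interval graph. By the theorem of Lekkerkerker and Boland (1962), this graph has three vertices $v_1,v_2,v_3$ such that, for each $l$, the other two are joined by a path $\Pi_l$ avoiding $v_l$ and its neighbours.

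In both groups let $\omega=(\omega_1,\omega_2,\omega_3)$ be uniform on the cyclic list

$$000,\quad100,\quad110,\quad210,\quad211,\quad201,\quad001.$$

Neighbouring triples differ in one coordinate, and all other pairs differ in at least two. Write $\omega_{-l}$ for $\omega$ without its $l$th coordinate. Call a value of $\omega_{-l}$ *shared* if it occurs in two triples. Counting over all $l$, there are seven shared values, and each triple has two of them.

Let each point of $\Pi_l$ carry $\omega_l$, so that $v_l$ carries $\omega_{-l}$. Let $v_l$ also carry a symbol $Y_l$. If $\omega_{-l}$ is shared, $Y_l$ is the group label with probability $7/8$, independently over $l$. In all other cases $Y_l=*$. Let $\xi_t$ be a one-to-one numerical code for what $t$ carries.

Consider a compatible pair $Q$. Adjacent points of $\Pi_l$ carry the same $\omega_l$, so $\omega$ is well defined. The maximal cliques meeting $\Pi_l$ form a subtree of the clique tree, and these three subtrees intersect pairwise. They thus have a common clique, which reveals $\omega$. Consequently $\omega$ lies in the list almost surely.

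Let $\nu=Q_{0,F}\wedge Q_{1,F}$. Looking at the single point $v_l$ shows that each shared value has $\nu$-mass at most $(2/7)(1/8)=1/28$. Summing over the seven shared values gives $2\|\nu\|\le1/4$. Therefore $L^*\le1/16$.

Now take a selector with weights in $\{0,1\}$, and consider the seven functions with $Y_1=Y_2=Y_3=*$. For each of them some $w_k$ equals one at its restriction to $T_k$, which is an atom of $P_{0,T_k}\wedge P_{1,T_k}$.

If $S(T_k)$ contains no $v_l$, this atom has mass at least $1/7$. If it contains $v_l$, then it misses $\Pi_l$ and reveals exactly $(\omega_{-l},Y_l)$. The atom then has mass $1/7$, unless the value is shared, in which case it has mass $1/28$ and serves two of the seven functions. So the selector pays either for an atom of mass at least $1/7$ or for at least four atoms of mass $1/28$. Hence $L^{\rm det}\ge1/14>L^*$.
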